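\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Grow-and-Thin: order-free and near-optimal rare event simulation for highly reliable Markovian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a Markov chain reaches a rare goal state before a regeneration state. The Path-ZVA method of Reijsbergen, de Boer, Scheinhardt and Juneja estimates it with relative variance $O(\epsilon)$, where $\epsilon$ is a rarity parameter. It first pre-processes a set $\Lambda$ of states, which must be finite. We present Grow-and-Thin, a method that needs neither a rarity parameter nor a finite $\Lambda$. In the setting of Path-ZVA it has relative variance $O(\epsilon^2)$ after pre-processing at most two more states. Our main result is non-asymptotic and holds for every absorbing chain with finitely many successors per state. Suppose that some algorithm, which may know the dynamics in advance, reaches a given accuracy by inspecting $n^*$ states, however the goal and taboo sets are enlarged. Then Grow-and-Thin reaches that accuracy, up to an absolute constant, by inspecting $O(n^*\log^2 n^*)$ states. The overhead depends neither on the size of the state space nor on the rarity of the event. We also determine $n^*$ up to the same factor, and we characterise the models that admit vanishing relative error at bounded cost.
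\end{abstract}

\section{Introduction}

Many dependability measures of a repairable system can be expressed through the probability $\pi$ that the system fails during one regeneration cycle. The state space is often too large for a numerical solution, while $\pi$ is too small for standard Monte Carlo. Hybrid methods therefore treat part of the state space numerically and leave the rest to simulation.

Path-ZVA \cite{RBSJ} is an automated method of this kind for highly reliable Markovian systems (HRMSs), in which every transition probability behaves like a power of a small parameter $\epsilon$. It explores the set $\Lambda$ of states that are asymptotically no harder to reach than the goal, and uses the dominant paths in $\Lambda$ to build an importance sampling measure. The main theorem of \cite{RBSJ} (Theorem~2 there) states that the estimator has vanishing relative error (VRE) if $\Lambda$ and its boundary are finite. The proof gives a relative variance of $O(\epsilon)$.

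This leaves several questions open. The guarantee is a limit for a fixed state space, so it says nothing about a model with given numerical rates. The set $\Lambda$ can be enormous, in particular for highly redundant systems. Finally, it is not known how much exploration a given accuracy requires.

We address these questions with an algorithm in two phases. The \emph{growth phase} builds a set of states one state at a time, drawing each new state from the exit distribution of the current set. The \emph{thinning phase} starts particles on the boundary of this set, advances them in turn, and repeatedly discards half of those that have not finished. We measure cost by the number of rows of the transition matrix that are read. The method is:

\begin{enumerate}
\item \emph{order-free}: its only input, besides the model, is a budget. It uses no $\epsilon$-orders, it allows high-probability cycles (HPCs) anywhere, and $\Lambda$ may be infinite.
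\item \emph{more accurate}: after reading at most two more rows than there are in $\Lambda$, it is unbiased with relative variance $O(\epsilon^2)$. Exploring $k$ further orders gives $O(\epsilon^{2k+2})$ (Theorem~\ref{th:hrms}), and the number of rows is optimal up to an additive $2$ (Corollary~\ref{cor:rows}).
\item \emph{near-optimal on every chain}: let $n^*$ be the least number of rows with which any algorithm attains a given accuracy on the chain and on all its variants with enlarged goal and taboo sets. Then $O(n^*\log^2 n^*)$ rows suffice for Grow-and-Thin to attain that accuracy up to an absolute constant (Theorem~\ref{th:main}).
\end{enumerate}
The third property is the main result. It rests on an upper bound (Theorem~\ref{th:upper}) and a lower bound (Theorem~\ref{th:lower}) in terms of one explicit functional of the chain.

Section~\ref{sec:model} fixes the model and the benchmark and reviews earlier work. Section~\ref{sec:alg} describes the algorithm. We prove the upper bounds in Section~\ref{sec:perf}, and the lower bounds and the main theorem in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains three examples, the last of which shows that the squared logarithm in our characterisation of $n^*$ is needed.

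\section{Model \& Preliminaries}\label{sec:model}

\subsection{Model setting}

Let $P=(p_{xz})$ be a transition matrix on a countable set $\X$, with initial state $s$, an absorbing goal state $g$ and an absorbing taboo (regeneration) state $t$. Put $\Xo=\X\setminus\{g,t\}$, and let $s\in\Xo$. We assume that every row of $P$ has finitely many non-zero entries, and that from every state the chain is absorbed in $\{g,t\}$ with probability one. We write $\P_x$ for the law of the path $\omega$ started in $x$, and $[\omega]$ for the set of states of $\Xo$ that $\omega$ visits, including the first. The probability of interest is $\pi=\P_s(\omega\text{ ends in }g)$, which we take to be positive.

For $x\in\Xo$ and $A\subseteq\Xo$, define the \emph{hitting probability} and the \emph{leak}
\[
h(x)=\P_s(x\in[\omega]),\qquad \ell(A)=\P_s([\omega]\not\subseteq A).
\]
The \emph{exit distribution} $\nu_A$ is the law under $\P_s$ of the first state of $\omega$ outside $A$. Thus $\ell(A)=\nu_A(\Xo\setminus A)$ and
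\begin{equation}\label{eq:bracket}
\nu_A(g)\le\pi\le\nu_A(g)+\ell(A).
\end{equation}
The leak decreases as $A$ grows, and it can be made arbitrarily small with finite $A$. If $A$ is finite, then $\nu_A$ has finite support and is determined by the rows of the states in $A$.

An \emph{HRMS} is a family of such chains on a fixed graph, in which each non-zero $p_{xz}$ has an integer \emph{order} $r_{xz}\ge0$. This means that $p_{xz}/\epsilon^{r_{xz}}$ has a finite positive limit as $\epsilon\downarrow0$. An HPC is a cycle in $\Xo$ whose transitions all have order $0$. Theorems~\ref{th:upper}--\ref{th:main} do not use this structure.

\subsection{Cost and accuracy}\label{sec:cost}

An algorithm \emph{reads a row} by naming a state of $\Xo$ and receiving its successors with their probabilities. This is the interface used in \cite[Section~3.3]{RBSJ}.

A lower bound needs a class of inputs, since an algorithm for a single chain could simply print $\pi$. We use the chains with the same dynamics and larger goal and taboo sets. A \emph{variant} of $P$ is a matrix $P'$ obtained by replacing any number of rows of states in $\Xo$ by a sure jump to $g$ or a sure jump to $t$. In particular, $P$ is a variant of itself. Quantities belonging to $P'$ carry a prime, and $\pi'$ may be zero. A path of $P'$ can be coupled with a path of $P$ so that it visits a subset of the same states of $\Xo$. Hence
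\begin{equation}\label{eq:mono}
h'\le h,\qquad \ell'\le\ell .
\end{equation}

For $\eta>0$, let $n^*(\eta)$ be the least $n$ for which some randomised algorithm reads at most $n$ rows and, on every variant $P'$, returns an estimate $\tilde\pi$ with
\begin{equation}\label{eq:acc}
\P\bigl(|\tilde\pi-\pi'|>\eta\max\{\pi,\pi'\}\bigr)\le\tfrac1{10}.
\end{equation}
This algorithm may depend on $P$ and $\eta$, may read rows in any order, and may compute without limit. By \eqref{eq:bracket} and \eqref{eq:mono}, $n^*(\eta)$ is finite.

The benchmark also covers guarantees stated in terms of moments. Suppose that on all variants an algorithm reads at most $n$ rows on average and has root mean squared error (RMSE) at most $\frac{\eta}{5}\max\{\pi,\pi'\}$. Stopping it after $20n$ rows shows that $n^*(\eta)\le20n$, by the inequalities of Markov and Chebyshev.

The functional that governs $n^*$ is defined, for $0<\delta\le\mu$, by
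\begin{equation}\label{eq:K}
\K(\delta,\mu)=\sup_{\delta\le p\le\mu}\ \inf_{S\subseteq\Xo:\ \ell(S)\le p}\ \sum_{x\in S}\min\Bigl\{1,\frac{p\,h(x)}{\delta^2}\Bigr\}.
\end{equation}
To interpret it, note that estimating a probability of size $p$ to within $\delta$ takes about $p/\delta^2$ runs. The sum is, up to a constant, the expected number of distinct states of $S$ that so many runs visit.

We shall use \eqref{eq:K} in the following form. Let $K>\K(\delta,\mu)$ and $p\in[\delta,\mu]$. Choose $S$ with $\ell(S)\le p$ for which the sum is at most $K$. Split it into a heavy part $H_p$, where $h\ge\delta^2/p$, and a light part $L_p$. Then
\begin{equation}\label{eq:split}
\ell(H_p\cup L_p)\le p,\qquad |H_p|\le K,\qquad \sum_{x\in L_p}h(x)\le\frac{K\delta^2}{p},\qquad \ell(H_p)\le p+\frac{K\delta^2}{p}.
\end{equation}

\subsection{Related work}

Balanced failure biasing has bounded relative error for HRMSs without HPCs \cite{Sha}, and Juneja and Shahabuddin \cite{JS} developed schemes that cope with HPCs. VRE is studied in general in \cite{LBTG}. L'Ecuyer and Tuffin \cite{LT} obtained it for HRMSs by approximating the zero-variance measure. Path-ZVA \cite{RBSJ} automates that approach and has since been applied to dynamic fault trees \cite{BRS}. These guarantees are asymptotic in $\epsilon$ and come without lower bounds on the cost. Methods that use a fault tree or minimal cuts, such as \cite{Car}, have information that our cost model does not supply.

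Computing the main part of a probability and simulating only the remainder is an idea of Juneja \cite{Jun}, also used in \cite[Section~5]{RBSJ}. The improved exponent in Theorem~\ref{th:hrms} comes from this idea. What is new there is that the right set of states is found without orders, using two spare rows.

Sets with a small leak are the \emph{cores} of K\v{r}et\'insk\'y and Meggendorfer \cite{KM}. Building on \cite{Bra}, they find cores by guided sampling, with no guarantee on their size. Finding a smallest core is NP-hard \cite{Ahm}. Our growth phase is internal diffusion limited aggregation \cite{LBG}, with each walk conditioned to leave the current set before it is absorbed.

The thinning phase is a form of Russian roulette that preserves total weight, as in pivotal sampling \cite{DT}. Following expensive paths with fewer samples is the principle behind multilevel and randomised truncation methods \cite{Gil,RG}. Our concentration argument for the surviving particles follows \cite{PS}.

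The closest optimality results concern PageRank, where forward exploration followed by random walks is also used \cite{FORA}. Bertram et al.\ \cite{Ber1} give tight worst-case bounds under an accuracy criterion like \eqref{eq:acc}. Thorup and Wang \cite{TW} and Bertram et al.\ \cite{Ber2} prove instance-optimality up to polylogarithmic factors. Their notion of optimality is stricter than ours, which is a minimax over variants. On the other hand, they treat walks that stop with a constant probability at each step, a constant relative error, and a model that also provides predecessors. We allow arbitrary absorption times and arbitrarily small relative errors, and our overhead depends on $n^*$ alone. Neither type of result contains the other.

\section{The Grow-and-Thin algorithm}\label{sec:alg}

The algorithm has integer parameters $n\ge1$ and $J\ge0$. For the main theorem we take $n=2^J$, so that only the budget has to be chosen.

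\subsection{Growth phase}

Start with $A=\emptyset$. Repeat the following step $n$ times, stopping early if $\ell(A)=0$:
\begin{quote}
Draw $x\in\Xo\setminus A$ with probability $\nu_A(x)/\ell(A)$, read its row, and add it to $A$.
\end{quote}
From now on $A$ denotes the final set, and we abbreviate $a=\nu_A(g)$ and $\ell=\ell(A)$. If $\ell=0$, both estimators below are defined to be $a$, which then equals $\pi$.

\subsection{Thinning phase}

Place $2^J$ particles independently on $\Xo\setminus A$, according to $\nu_A(\cdot)/\ell$, and let $I_0$ be the set of all of them. Let $B$ be the set of states whose rows have been read; initially $B=A$. A particle is \emph{finished} when it is in $g$ or $t$. For $j=0,\dots,J$, carry out \emph{round} $j$, in which each particle of $I_j$ has weight
\[
\theta_j=2^{j-J}\ell .
\]
\begin{enumerate}
\item Perform complete \emph{sweeps} until all particles of $I_j$ are finished, or at least $n$ rows have been read in this round. In a sweep the particles of $I_j$ take one turn each. A particle that is unfinished at its turn reads the row of its position, which is added to $B$. All particles of $I_j$ at that position then move, independently and according to $P$, to their first state outside $B$.
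\item Let $U_j$ be the set of unfinished particles of $I_j$. If $|U_j|$ is odd, move one of them to a \emph{reserve}, where it keeps its weight and position.
\item Pair the other particles of $U_j$ by a fixed rule. Keep one particle of each pair, chosen by a fair coin. The kept particles form $I_{j+1}$.
\end{enumerate}
Every turn of an unfinished particle reads a new row, and total weight is conserved. Since $|I_j|\le2^{J-j}$, the set $I_{J+1}$ is empty.

We define two estimators. The \emph{bounded-cost estimator} is
\[
\check\pi=a+\sum_{j=0}^J\theta_j\cdot\#\{\text{particles that finish in }g\text{ during round }j\}.
\]
For the \emph{unbiased estimator}, let $R$ be the total weight in the reserve. If $R>0$, choose one reserve particle with probability proportional to its weight and run it under $P$ until absorption. Put
\[
\hat\pi=\check\pi+R\cdot\one\{\text{this run ends in }g\}.
\]
For $J=0$ this is simply $\hat\pi=a+\ell Y$, where $Y$ indicates the success of a single run started on the boundary of $A$.

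\subsection{Practical aspects}\label{sec:practical}

Round $j$ reads fewer than $n+2^{J-j}$ rows. Hence $\check\pi$ reads at most
\begin{equation}\label{eq:cost}
N=(J+2)n+2^{J+1}
\end{equation}
rows, which is $(J+4)n$ when $n=2^J$. The estimator $\hat\pi$ needs one ordinary run in addition. As with the runs of Path-ZVA that leave $\Lambda$, we do not bound the length of that run.

Particles are not moved through $B$ step by step. Instead we store, for each state of $B$, the law of the first state outside $B$, and update these laws by state elimination \cite{GTH}. When $y$ is added, we substitute the stored laws into the row of $y$, delete the entry for $y$ itself, and divide by the sum of the remaining entries. We then substitute the result into the stored laws. This uses only additions, multiplications and divisions of positive numbers. If every row has at most $D$ non-zero entries, then $\check\pi$ takes $O(N^3D)$ operations in total, however long the chain lingers in its cycles. Our optimality statements concern the rows read, not this arithmetic.

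\section{Performance of the Estimator}\label{sec:perf}

We prove four lemmas and then two theorems. Theorem~\ref{th:hrms} treats the limit $\epsilon\downarrow0$, and Theorem~\ref{th:upper} treats an arbitrary fixed chain.

Consider first an HRMS. By the elimination procedure of Section~\ref{sec:practical}, for finite $A$ each $\nu_A(z)$ is either identically zero or has an integer order. For $z\in\Xo\cup\{g\}$, let $d(z)$ be the least order of $\nu_A(z)$ over finite sets $A\subseteq\Xo\setminus\{z\}$, with $d(z)=\infty$ if all these probabilities vanish. For integers $k\ge0$ put
\[
\Lambda_k=\{x\in\Xo: d(x)\le d(g)+k\}.
\]

\begin{lemma}\label{lm:orders}
If $\Lambda_k$ is finite, then $\ell(\Lambda_k)=O(\epsilon^{k+1}\pi)$. Moreover, there is a $c>0$ such that $h(x)\ge c\,\epsilon^k\pi$ for all $x\in\Lambda_k$ and all small $\epsilon$.
\end{lemma}

\begin{proof}
The law $\nu_{\Lambda_k}$ has finite support. It gives mass $O(\epsilon^{d(g)+k+1})$ to each state of $\Xo\setminus\Lambda_k$, and mass $O(\epsilon^{d(g)})$ to $g$. So $\ell(\Lambda_k)=O(\epsilon^{d(g)+k+1})$, and $\pi=O(\epsilon^{d(g)})$ by \eqref{eq:bracket}. For every finite $A$ we have $\pi\ge\nu_A(g)$, and $h(x)\ge\nu_A(x)$ if $x\notin A$. Hence $\pi$ and $h(x)$ are at least constant multiples of $\epsilon^{d(g)}$ and $\epsilon^{d(x)}$, respectively. Both claims follow.
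\end{proof}

To compare with \cite{RBSJ}, note that if $A$ contains no HPC, then every divisor in the elimination has order $0$. The order of $\nu_A(z)$ is then the least order of a path from $s$ to $z$ through $A$. Without HPCs, therefore, $d$ is the distance from $s$ used in \cite{RBSJ}, and $\Lambda_0=\Lambda\cap\Xo$. With HPCs, the theorems of \cite{RBSJ} refer to the chain left after the HPCs in $\Lambda$ have been removed. The removal does not change $\nu_{\Lambda\cap\Xo}$, so again $\ell(\Lambda\cap\Xo)=O(\epsilon\pi)$. By \eqref{eq:bracket}, $\pi=O(\epsilon^{d(g)})$, so every state of $\Xo\setminus\Lambda$ has $h=O(\epsilon^{d(g)+1})$. Hence $\Lambda_0\subseteq\Lambda\cap\Xo$ in this case too.

The next lemma shows that the growth phase competes with every set of states at once.

\begin{lemma}\label{lm:grow}
Let $S\subseteq\Xo$ with $|S|\le n$, and put $m=n-|S|+1$. Then for all $y>0$,
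\begin{equation}\label{eq:tail}
\P(\ell>y)\le\Bigl(\frac{3n\,\ell(S)}{m\,y}\Bigr)^m .
\end{equation}
If $S\ne\emptyset$, $q\ge1$ and $n\ge|S|+q$, then $\E\,\ell^q\le(q+1)\bigl(3|S|\,\ell(S)\bigr)^q$.
\end{lemma}

\begin{proof}
If $y<\ell(S)$, the right-hand side of \eqref{eq:tail} exceeds $1$. So let $y\ge\ell(S)$, and suppose that $\ell>y$. Then $S\not\subseteq A$, and all $n$ draws were made while the leak exceeded $y$. At most $|S|-1$ of the draws fell in $S$, so at least $m$ fell outside $S$.

Given the past, a draw made from a current set $A'$ with $\ell(A')>y$ falls outside $S$ with probability
\[
\frac{\nu_{A'}(\Xo\setminus(A'\cup S))}{\ell(A')}\le\frac{\ell(S)}{y}.
\]
A union bound over the sets of $m$ draws gives $\P(\ell>y)\le\binom nm(\ell(S)/y)^m$. Since $\binom nm\le(3n/m)^m$, this proves \eqref{eq:tail}.

For $q<m$, integrating \eqref{eq:tail} gives $\E\,\ell^q\le\frac{m}{m-q}\,(3n\ell(S)/m)^q$. Finally, $n/m\le|S|$ when $1\le|S|\le n$, and $m/(m-q)\le q+1$ when $m\ge q+1$.
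\end{proof}

In the next two lemmas we condition on the growth phase and assume $\ell>0$. By the strong Markov property, we may equip each particle $i$ in advance with a complete path $\omega_i$, along which the algorithm moves it. These paths are independent. Each is distributed as the part of a path from $s$ that begins at its exit from $A$, given that the exit is into $\Xo$. Consequently, for every non-negative function $\Phi$ that is increasing under inclusion,
\begin{equation}\label{eq:dom}
\ell\cdot\E\,\Phi([\omega_i])\le\E_s\Phi([\omega]).
\end{equation}
Let $Y_i$ indicate that $\omega_i$ ends in $g$, so that $\ell\,\E Y_i=\pi-a$. For $0\le j\le J+1$ define
\[
M_j=a+\sum_{i\text{ finished or put in reserve before round }j}(\text{weight of }i)\,Y_i+\theta_j\sum_{i\in I_j}Y_i ,
\]
where the last term is zero for $j=J+1$.

\begin{lemma}\label{lm:mart}
\begin{enumerate}
\item[(a)] For every set $T$ of particles, $\P(T\subseteq I_j\mid\text{all paths})\le2^{-j|T|}$.
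\item[(b)] $(M_j)$ is a martingale with mean $\pi$, and $\E(M_{j+1}-M_j)^2\le\theta_j^2\,\E\sum_{i\in U_j}Y_i$. Moreover, $\E\hat\pi=\pi$.
\item[(c)] Both estimators lie in $[a,a+\ell]$. For each $j\le J$, both differ from $M_j$ by at most $\theta_j(1+|U_j|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G_j$ be generated by all paths and by the coins of the rounds before $j$. It determines $I_j$, $U_j$ and the pairs of round $j$.

(a) Given $\mathcal G_j$, the event $T\subseteq I_{j+1}$ is impossible unless the members of $T$ lie in distinct pairs of round $j$. In that case $T\subseteq I_j$, and the event has probability $2^{-|T|}$. Now use induction on $j$.

(b) We have $M_{j+1}-M_j=\theta_j\sum\pm(Y_i-Y_{i'})$. The sum is over the pairs $\{i,i'\}$, and the signs are fair and independent given $\mathcal G_j$. This gives the martingale property, and the bound follows from $(Y_i-Y_{i'})^2\le Y_i+Y_{i'}$. Also $\E M_0=a+\ell\,\E Y_1=\pi$. Averaging over the choice of the reserve particle gives $\E(\hat\pi\mid\mathcal G_{J+1})=M_{J+1}$.

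(c) The first claim holds because the total weight is $\ell$. For the second, consider $a$ plus the weight that has finished in $g$ by the end of round $j$. Each of $M_j$, $\check\pi$ and $\hat\pi$ exceeds this number by a non-negative amount. That amount is at most the weight of $U_j$ plus the weight put in reserve before round $j$. The latter is at most $\sum_{j'<j}\theta_{j'}<\theta_j$.
\end{proof}

Below, $\|\cdot\|$ denotes the $L^2$ norm, and $\lambda=J+1$.

\begin{lemma}\label{lm:round}
Let $K>\K(\delta,\mu)$, $K\ge1$ and $n=2^J\ge16\lambda K$. If $p\in[\delta,\mu]$ and $j\le J$ satisfy $\delta^2/(2\lambda p)\le\theta_j\le p/2$, then
\[
\theta_j\,\bigl\||U_j|\bigr\|\le5p .
\]
\end{lemma}

\begin{proof}
Take $H_p$ and $L_p$ from \eqref{eq:split}. Call particle $i$ \emph{bad} if $[\omega_i]\not\subseteq H_p\cup L_p$ or $|[\omega_i]\cap L_p|>K$, and \emph{good} otherwise. By \eqref{eq:dom}, \eqref{eq:split} and Markov's inequality, a particle is bad with probability at most $(p+\delta^2/p)/\ell\le2p/\ell$.

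Let $b$ be the number of bad particles in $I_j$, and put $z=2p/\theta_j$. The paths are independent, so Lemma~\ref{lm:mart}(a) gives $\E b\le z$ and $\E\,b(b-1)\le z^2$. Hence $\|b\|\le z+\frac12$.

Put $c_i=|[\omega_i]\cap L_p|$ if $i$ is good and $c_i=0$ otherwise, and let $Z=\sum_{i\in I_j}c_i$. The good particles of $I_j$ visit at most $K+Z$ distinct states of $\Xo$. We claim that
\begin{equation}\label{eq:sweep}
|U_j|>2b\quad\Longrightarrow\quad K+Z\ge n/2 .
\end{equation}
Indeed, if $|U_j|>2b$, then $U_j$ is non-empty, so round $j$ read at least $n$ rows. Each member of $U_j$ read a row in every sweep, and more than $b$ of these members are good. The bad particles read at most $b$ rows per sweep. So good particles read at least half of the rows of this round. These rows belong to distinct states on their paths, which proves \eqref{eq:sweep}.

It remains to bound the tail of $Z$. We have $0\le c_i\le K$, and $\E c_i\le K\delta^2/(p\ell)$ by \eqref{eq:dom} and \eqref{eq:split}. Put $u_i=e^{c_i/K}-1$, so that $0\le u_i\le2c_i/K$. Expanding the product and applying Lemma~\ref{lm:mart}(a) to each term gives
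\[
\E e^{Z/K}=\E\prod_i\bigl(1+\one\{i\in I_j\}u_i\bigr)\le\prod_i\bigl(1+2^{-j}\E u_i\bigr)\le\exp\Bigl(\frac{2\delta^2}{p\,\theta_j}\Bigr)\le e^{4\lambda}.
\]
Since $n/2-K\ge7\lambda K$, it follows from \eqref{eq:sweep} that $\P(|U_j|>2b)\le e^{-3\lambda}\le n^{-2}$. As $|U_j|\le n$ always holds, we obtain $\||U_j|\|\le2\|b\|+1\le2z+2$. Therefore $\theta_j\||U_j|\|\le4p+2\theta_j\le5p$.
\end{proof}

\begin{theorem}\label{th:hrms}
Consider an HRMS with $\Lambda_k$ finite. Let $q\ge1$ and $n\ge|\Lambda_k|+q$, and let $J$ be arbitrary. Then $\hat\pi$ is unbiased, and
\[
\frac{\E|\hat\pi-\pi|^q}{\pi^q}=O\bigl(\epsilon^{q(k+1)}\bigr).
\]
The same bound holds for $\check\pi$ and for $a$. In particular, under the assumptions of \cite{RBSJ}, the choice $n=|\Lambda\cap\Xo|+2$ gives $\Var(\hat\pi)/\pi^2=O(\epsilon^2)$.
\end{theorem}

\begin{proof}
Unbiasedness is part of Lemma~\ref{lm:mart}(b). By \eqref{eq:bracket} and Lemma~\ref{lm:mart}(c), each of the three errors is at most $\ell$. Apply Lemma~\ref{lm:grow} with $S=\Lambda_k$, which contains $s$, and then Lemma~\ref{lm:orders}.
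\end{proof}

The conditional mean of $\hat\pi$ given the growth phase is $\pi$. One growth phase can therefore be shared by many thinning phases, and averaging them divides the variance by their number.

\begin{theorem}\label{th:upper}
Let $\mu\ge\pi$ and $0<\delta\le\mu$. Suppose that $K>\K(\delta,\mu)$, $K\ge1$ and $n=2^J\ge16(J+1)K$. Then
\[
\|\check\pi-\pi\|\le8\delta\qquad\text{and}\qquad\|\hat\pi-\pi\|\le8\delta .
\]
This also holds if $\pi=0$.
\end{theorem}

\begin{proof}
The hypothesis forces $n\ge128$ and $\lambda\ge8$. Let $\tilde\pi$ denote either estimator, and recall that $|\tilde\pi-\pi|\le\ell$.

\emph{Growth phase.} Put $p_0=\min\{\mu,\sqrt K\delta\}\in[\delta,\mu]$ and $r=K\delta^2/p_0$. Checking the two possible values of $p_0$ shows that
\[
p_0\le r\le K\delta,\qquad r\min\{r,\mu\}\le K\delta^2 .
\]
By \eqref{eq:split}, $\ell(H_{p_0})\le2r$ and $|H_{p_0}|\le K\le n/128$. Lemma~\ref{lm:grow} with $S=H_{p_0}$ has $m\ge3n/4$, and gives $\P(\ell>y)\le(8r/y)^m$. Integrating,
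\begin{equation}\label{eq:rare}
\E[\ell^2;\ \ell>16r]\le(16r)^2\,2^{-m}\Bigl(1+\frac2{m-2}\Bigr)\le2\Bigl(\frac n8\Bigr)^2 2^{-3n/4}\delta^2\le\delta^2 .
\end{equation}
Now condition on a growth phase with $\ell\le16r$. If $\ell\le\delta$, the error is at most $\delta$. Otherwise $\theta_J=\ell>\delta/\lambda$, while $\theta_0=\ell/n\le16K\delta/n\le\delta/\lambda$. So there is a round $j^*$ with
\[
\frac{\delta}{2\lambda}<\theta_{j^*}\le\frac\delta\lambda .
\]

\emph{Initial sample.} Since $\pi-a\le\min\{\ell,\mu\}$,
\[
\E(M_0-\pi)^2\le\frac{\ell(\pi-a)}{n}\le\frac{256\,r\min\{r,\mu\}}{n}\le\frac{16\delta^2}{\lambda}\le2\delta^2 .
\]

\emph{Rounds before $j^*$.} Let $j<j^*$. By Lemma~\ref{lm:mart}(a), $\theta_j\,\E\sum_{i\in I_j}Y_i\le\pi-a\le\mu$. So Lemma~\ref{lm:mart}(b) gives
\[
\E(M_{j+1}-M_j)^2\le\theta_j\min\{\mu,\ \theta_j\E|U_j|\}.
\]
If $\theta_j\le\delta^2/(\lambda\mu)$, this is at most $\delta^2/\lambda$. Otherwise $p=\delta^2/(\lambda\theta_j)$ lies in $[\delta,\mu]$, and $\theta_j\le\delta/\lambda\le p/2$. Lemma~\ref{lm:round} then bounds the right-hand side by $5p\theta_j=5\delta^2/\lambda$. There are fewer than $\lambda$ such rounds, and martingale increments are orthogonal. Hence $\E(M_{j^*}-\pi)^2\le7\delta^2$.

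\emph{Remaining rounds.} Lemma~\ref{lm:round} applies to round $j^*$ with $p=\delta$. With Lemma~\ref{lm:mart}(c), it gives $\|\tilde\pi-M_{j^*}\|\le\delta/8+5\delta$.

The conditional mean squared error is thus at most $(\sqrt7+41/8)^2\delta^2<61\delta^2$. Adding \eqref{eq:rare} completes the proof.
\end{proof}

\section{Can Fewer Rows Suffice?}\label{sec:lower}

We now show that $\K$ also bounds the cost of every algorithm from below. The first lemma says that likely states must be read. The second produces a set with a small leak from a random set of obstacles that the chain seldom meets.

\begin{lemma}\label{lm:needle}
Let $\eta\le\frac12$ and $h(x)>4\eta\pi$. Suppose that on every variant an algorithm has error larger than $\eta\max\{\pi,\pi'\}$ with probability at most $\alpha$. Then, on input $P$, it reads the row of $x$ with probability at least $1-2\alpha$.
\end{lemma}

\begin{proof}
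Let $\pi^+$ and $\pi^-$ belong to the two variants that redirect only $x$, to $g$ and to $t$ respectively. Then $\pi^-\le\pi\le\pi^+$ and $\pi^+-\pi^-=h(x)$. The two tolerances add up to at most $2\eta\pi+\eta h(x)<h(x)$, so no output is acceptable for both variants. Run the algorithm on $P$ and on both variants with the same random seed. If it does not read $x$ on $P$, the three outputs coincide, and it errs on at least one of the two variants.
\end{proof}

\begin{lemma}\label{lm:obst}
Let $O\subseteq\Xo$ contain each state $x$ independently with probability $\rho_x$, independently of the path. Put $w(x)=\P_x([\omega]\cap O\ne\emptyset)$, where the probability is over both $\omega$ and $O$. Then $S=\{x\in\Xo:w(x)\le\frac12\}$ satisfies
\[
\ell(S)\le2w(s),\qquad\sum_{x\in S}\rho_xh(x)\le2w(s),\qquad\rho_x\le\tfrac12\ \text{ for }x\in S .
\]
\end{lemma}

\begin{proof}
The strong Markov property at the first visit to $\Xo\setminus S$ gives $w(s)\ge\ell(S)/2$.

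For the second bound, let $E_x$ be the event that $x\in O$, that $\omega$ visits $x$, and that after its first visit to $x$ it visits no state of $O\setminus\{x\}$. The events $E_x$ are disjoint, and each implies $[\omega]\cap O\ne\emptyset$. By independence and the strong Markov property,
\[
\P_s(E_x)=\rho_x\,h(x)\,\P_x\bigl([\omega]\cap(O\setminus\{x\})=\emptyset\bigr)\ge\rho_x\,h(x)\,(1-w(x)).
\]
Summing over $x\in S$ gives the second bound. The third holds because $\rho_x\le w(x)$.
\end{proof}

We use three standard facts, which can be found in \cite{BLM}.
\begin{itemize}
\item \emph{Efron--Stein.} If $F$ is a function of finitely many independent variables, and $F_x$ is a function of all but the $x$-th, then $\Var F\le\sum_x\E(F-F_x)^2$.
\item \emph{Pinsker.} The total variation distance between two laws is at most the square root of half their Kullback--Leibler divergence.
\item \emph{Paley--Zygmund.} If $V\ge0$ and $0<c<1$, then $\P(V>c\,\E V)\ge(1-c)^2(\E V)^2/\E V^2$.
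\end{itemize}

\begin{theorem}\label{th:lower}
For every chain and every $0<\eta\le1/512$,
\[
\K(512\,\eta\pi,\ \pi)\le66\,n^*(\eta).
\]
\end{theorem}

\begin{proof}
Write $\tau=\eta\pi$, $\delta=512\tau$ and $n=n^*(\eta)$. Fix an algorithm that satisfies \eqref{eq:acc} with at most $n$ rows; we may assume that it never reads a row twice. By Lemma~\ref{lm:needle}, it reads each state of $H=\{x:h(x)>4\tau\}$ with probability at least $\frac45$. Hence $|H|\le2n$, and $n\ge1$ because $s\in H$.

Suppose, for a contradiction, that for some $p\in[\delta,\pi]$ every $S$ with $\ell(S)\le p$ satisfies
\begin{equation}\label{eq:contra}
\sum_{x\in S}\min\{1,\ p\,h(x)/\delta^2\}>66n .
\end{equation}

\emph{Step 1: placing obstacles.} Put $\rho_x=0$ for $x\in H$, and otherwise
\[
\rho_x=\min\Bigl\{1,\ \frac{p}{64n}\min\Bigl\{\frac{p}{\delta^2},\frac1{h(x)}\Bigr\}\Bigr\},
\]
with $1/0=\infty$. Suppose that $w(s)\le p/2$. Then the set $S$ of Lemma~\ref{lm:obst} has $\ell(S)\le p$. On $S\setminus H$ we have $\rho_x\le\frac12$, so there $\min\{1,ph(x)/\delta^2\}=(64n/p)\rho_xh(x)$. The sum in \eqref{eq:contra} is then at most $|H|+64n\le66n$, which is impossible. So $w(s)>p/2$.

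By monotone convergence, this remains true after setting $\rho_x=0$ outside a suitable finite set. Multiplying all $\rho_x$ by a common factor in $(0,1)$, we can then arrange that
\begin{equation}\label{eq:rho}
w(s)=\frac p2,\qquad\rho_x\le\frac{p^2}{64n\delta^2},\qquad\rho_xh(x)\le\frac{p}{64n},\qquad\rho_x=0\text{ on }H .
\end{equation}

Given $O$, for $x\in O$ let $f(x)$ be the probability that $x$ is the first obstacle visited by the path from $s$. Then $f(x)\le h(x)\le4\tau$. The sum $F=\sum_{x\in O}f(x)$ is the probability of meeting $O$, so $\E F=p/2$. Let $F_x$ be the same probability for $O\setminus\{x\}$. The difference $F-F_x$ is the probability, given $O$, that $[\omega]\cap O=\{x\}$. So $0\le F-F_x\le4\tau$ and $\sum_x(F-F_x)\le F$. The Efron--Stein inequality gives $\Var F\le4\tau\,\E F\le p^2/256$, and hence
\begin{equation}\label{eq:F}
\P\bigl(|F-p/2|>p/4\bigr)\le\tfrac1{16}.
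\end{equation}

\emph{Step 2: two random variants.} Give each obstacle $x$ a label $\xi_x\in\{0,1\}$. Redirect $x$ to $g$ if $\xi_x=1$, and to $t$ otherwise. Let $\beta=\delta/(2p)\le\frac12$. Under $\P^{(0)}$ the labels are independent fair coins. Under $\P^{(1)}$ each obstacle is independently \emph{forced} to have label $1$ with probability $\beta$, and otherwise gets a fair coin. In both cases
\begin{equation}\label{eq:piprime}
\pi'=\P_s\bigl(\omega\text{ ends in }g,\ [\omega]\cap O=\emptyset\bigm|O\bigr)+\sum_{x\in O}f(x)\xi_x\le\pi+F .
\end{equation}

Run the algorithm on this variant, and let $O'$ be the set of obstacles that it reads. Let $W$ consist of $O$, the random seed and the labels on $O'$. Then $W$ determines the output $\tilde\pi$. Given $W$, the obstacles in $O\setminus O'$ are still labelled independently, with their original laws.

Whenever the algorithm reads a new state $x$, that state is an obstacle with probability $\rho_x$ given its earlier observations. By \eqref{eq:rho},
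\begin{equation}\label{eq:seen}
\E^{(0)}|O'|\le\frac{p^2}{64\delta^2},\qquad\E^{(0)}\sum_{x\in O'}f(x)\le\E^{(0)}\sum_{x\in O'}h(x)\le\frac p{64}.
\end{equation}
Let $G=\sum_{x\in O\setminus O'}f(x)$, and let $E=\{F\le p,\ G\ge p/8\}$, an event determined by $W$. By \eqref{eq:F}, \eqref{eq:seen} and Markov's inequality,
\begin{equation}\label{eq:E}
\P^{(0)}(E)\ge1-\tfrac1{16}-\tfrac18=\tfrac{13}{16}.
\end{equation}

By the chain rule, the divergence of the law of $W$ under $\P^{(0)}$ from its law under $\P^{(1)}$ is
\[
-\tfrac12\log(1-\beta^2)\,\E^{(0)}|O'|\le\beta^2\,\E^{(0)}|O'|\le\tfrac1{256}.
\]
By Pinsker's inequality, the two laws of $W$ are within $\frac1{16}$ in total variation.

\emph{Step 3: the unread obstacles move $\pi'$.} Let $c$ be the value of the formula for $\pi'$ in \eqref{eq:piprime} when every label on $O\setminus O'$ is replaced by $\frac12$. It is a function of $W$. Under $\P^{(0)}$, given $W$, the law of $\pi'$ is symmetric about $c$. So
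\[
\P^{(0)}(\pi'\le c\mid W)\ge\tfrac12 .
\]
Under $\P^{(1)}$, let $G_1$ be the sum of $f(x)$ over the forced obstacles in $O\setminus O'$. Given $W$, it has mean $\beta G$ and variance at most $4\tau\beta G$. On $E$ we have $\beta G\ge\delta/16=32\tau$. By Chebyshev's inequality, $G_1\ge\beta G/2\ge16\tau$ with conditional probability at least $\frac12$. Given also which obstacles are forced, $\pi'$ is symmetric about $c+G_1/2$. Hence, on $E$,
\[
\P^{(1)}(\pi'\ge c+8\tau\mid W)\ge\tfrac14 .
\]

On $E$ we have $\pi'\le\pi+p\le2\pi$, so the tolerance in \eqref{eq:acc} is at most $2\tau$. Split $E$ into $E_+=E\cap\{\tilde\pi>c+4\tau\}$ and $E_-=E\setminus E_+$. The algorithm errs with probability at least $\frac12\P^{(0)}(E_+)$ under $\P^{(0)}$, and at least $\frac14\P^{(1)}(E_-)$ under $\P^{(1)}$. By \eqref{eq:acc}, both numbers are at most $\frac1{10}$. Therefore
\[
\P^{(0)}(E)\le\P^{(0)}(E_+)+\P^{(1)}(E_-)+\tfrac1{16}\le\tfrac15+\tfrac25+\tfrac1{16}<\tfrac{13}{16},
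\]
which contradicts \eqref{eq:E}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $P$ be any chain as in Section~\ref{sec:model}, and let $0<\eta\le1/512$. Write $n^*=n^*(\eta)$.
\begin{enumerate}
\item[(a)] If $n=2^J\ge1072\,(J+1)\,n^*$, then on every variant of $P$, including $P$ itself, both $\check\pi$ and $\hat\pi$ have RMSE at most $4096\,\eta\max\{\pi,\pi'\}$. For the least such $n$, the estimator $\check\pi$ reads $O(n^*\log^2(2n^*))$ rows.
\item[(b)] With $K=1+\K(\eta\pi/32,\pi)$,
\[
\tfrac1{66}\,\K(512\,\eta\pi,\pi)\le n^*\le C\,K\log^2(2K).
\]
\end{enumerate}
The constant $C$ and the implied constant in (a) are absolute.
\end{theorem}

\begin{proof}
Let $P'$ be a variant, and put $\kappa=\max\{\pi,\pi'\}/\pi\ge1$. For $0<\delta\le\pi$ we claim that
\begin{equation}\label{eq:hardest}
\K'(\kappa\delta,\kappa\pi)\le\K(\delta,\pi).
\end{equation}
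Indeed, let $p\in[\delta,\pi]$. By \eqref{eq:mono}, any $S$ with $\ell(S)\le p$ has $\ell'(S)\le\kappa p$, and $\kappa p\,h'(x)/(\kappa\delta)^2\le p\,h(x)/\delta^2$ for all $x$. This proves \eqref{eq:hardest}.

(a) Take $\delta=512\eta\pi$. By \eqref{eq:hardest} and Theorem~\ref{th:lower}, $\K'(\kappa\delta,\kappa\pi)<67n^*$. Apply Theorem~\ref{th:upper} to $P'$, with $\kappa\delta$, $\kappa\pi$ and $67n^*$ in the roles of $\delta$, $\mu$ and $K$. This gives the error bound. The least admissible $n$ is $O(n^*\log(2n^*))$, and by \eqref{eq:cost} at most $(J+4)n$ rows are read.

(b) The lower bound is Theorem~\ref{th:lower}. For the upper bound take $\delta=\eta\pi/32$, and the least $n=2^J$ with $n\ge16(J+1)K$. By \eqref{eq:hardest} and Theorem~\ref{th:upper}, $\check\pi$ has RMSE at most $\frac\eta4\max\{\pi,\pi'\}$ on every variant. Chebyshev's inequality gives \eqref{eq:acc}, and \eqref{eq:cost} bounds the number of rows.
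\end{proof}

The algorithm is not told $\eta$. For a given budget, part (a) holds for all values of $\eta$ that satisfy its hypothesis.

In the two corollaries, the \emph{uniform relative error} of an algorithm is the supremum over all variants of its RMSE divided by $\max\{\pi,\pi'\}$.

\begin{corollary}\label{cor:rows}
Consider an HRMS with $\Lambda_k$ finite. Every algorithm with uniform relative error $o(\epsilon^k)$ reads, on input $P$, all rows of $\Lambda_k$ with probability tending to one. The growth phase with $n=|\Lambda_k|+2$, returning $a$, has uniform relative error $O(\epsilon^{k+1})$.
\end{corollary}

\begin{proof}
Let the uniform relative error be at most $\gamma\epsilon^k$, where $0<\gamma\to0$, and put $\eta=\sqrt\gamma\,\epsilon^k$. By Chebyshev's inequality, the hypothesis of Lemma~\ref{lm:needle} on the algorithm holds with $\alpha=\gamma$. By Lemma~\ref{lm:orders}, $h(x)>4\eta\pi$ for all $x\in\Lambda_k$ when $\epsilon$ is small. This proves the first claim. The second follows from \eqref{eq:bracket}, \eqref{eq:mono} and Lemmas~\ref{lm:orders} and~\ref{lm:grow}.
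\end{proof}

The last result replaces the finiteness assumption of \cite{RBSJ} by a condition that is necessary and sufficient. Here the state space may vary with $\epsilon$, and no orders are assumed.

\begin{corollary}\label{cor:vre}
For an arbitrary family of chains $(P_\epsilon)$, the following are equivalent as $\epsilon\downarrow0$.
\begin{enumerate}
\item[(i)] Some algorithms that read a bounded number of rows have uniform relative error $o(1)$.
\item[(ii)] There are sets $S_\epsilon$ of bounded size with $\ell(S_\epsilon)=o(\pi)$.
\item[(iii)] For some fixed $n$ and $J$, both $\check\pi$ and $\hat\pi$ have uniform relative error $o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lm:grow} with $q=2$, together with \eqref{eq:mono}, shows that (ii) implies (iii). By \eqref{eq:cost}, (iii) implies (i).

If (i) holds, then by Chebyshev's inequality there are a constant $n_0$ and numbers $\eta\to0$ with $n^*(\eta)\le n_0$. Put $\delta=512\eta\pi$. By Theorem~\ref{th:lower}, \eqref{eq:split} holds with $\mu=\pi$, $K=67n_0$ and $p=\delta$. Thus $|H_\delta|\le67n_0$ and $\ell(H_\delta)\le(1+67n_0)\delta=o(\pi)$, which is (ii).
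\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The examples below are analytical. A \emph{corridor} is a sequence of states that the chain traverses deterministically.

\subsection{The rate of Path-ZVA}

From $s$, let the chain jump to $g$ with probability $\epsilon$, enter a corridor with probability $\epsilon^2$, and otherwise jump to $t$. The corridor has more than $n$ states, and its last state leads to $g$ or $t$ with equal probabilities. Then $\pi=\epsilon+\epsilon^2/2$ and $\Lambda=\{s,g,t\}$.

Path-ZVA returns $\epsilon+\epsilon^2$ if its run ends in $g$, and $0$ otherwise. Its relative variance is therefore $\epsilon/(2+\epsilon)$, so the rate $O(\epsilon)$ of \cite{RBSJ} is sharp for that method. Grow-and-Thin with $J=0$ returns $\epsilon+\epsilon^2Y$, where $Y$ is a fair coin. Its relative variance is $\epsilon^2/(2+\epsilon)^2$.

\subsection{An infinite relevant set}

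From $s$, let the chain enter the root of an infinite binary tree with probability $\epsilon$, and otherwise jump to $t$. Each node leads to its two children, to $g$ and to $t$, each with probability $\frac14$. Then $\pi=\epsilon/2$. The whole tree lies in $\Lambda$, so the pre-processing of Path-ZVA does not terminate.

The values of $h$ on the tree sum to $2\epsilon$. Taking $S=\Xo$ in \eqref{eq:K} gives $\K(\eta\pi,\pi)\le1+4/\eta^2$. By Theorem~\ref{th:upper}, relative RMSE $8\eta$ is reached with $O(\eta^{-2}\log^2(2/\eta))$ rows, for every $\epsilon$.

A set of $k$ states misses one of the first $k+1$ levels of the tree, so its leak is at least $2^{-k}\epsilon$. By Corollary~\ref{cor:vre}, no algorithm has vanishing uniform relative error here with a bounded number of rows.

\subsection{The squared logarithm is needed}

Fix a large integer $I$. For $i=1,\dots,I$, take $I4^{I-i}$ disjoint corridors of $4^i$ states each, all leading to $t$. From $s$, the chain enters each corridor of group $i$ with probability $\phi=2^{i-1}4^{-I}/I$, so group $i$ has total probability $2^{-i-1}$. The chain jumps from $s$ to $g$ with probability $\pi=\frac12$, and to $t$ with the remaining probability. Let $\eta=2^{-I}/64$. We show that, for every fixed $c>0$,
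\[
\K(c\eta\pi,\pi)=O(4^I)\qquad\text{but}\qquad n^*(\eta)>I^24^I/32 .
\]
So no algorithm can remove the factor $\log^2(2K)$ from Theorem~\ref{th:main}(b).

For the first claim, let $\delta\le p\le\frac12$, and let $i_p\ge0$ be the least integer with $2^{-i_p-1}\le p$. Then $p<2^{-i_p}$. Let $S$ consist of $s$ and the groups $i\le i_p$. Its leak is at most $p$, and the sum in \eqref{eq:K} is at most
\[
1+\frac p{\delta^2}\sum_{i\le i_p}4^i\,2^{-i-1}\le1+\delta^{-2}.
\]
Now take $\delta=c\eta\pi$.

For the second claim, put $\sigma^2=4^{-I}/4$. The corridors contain $I^24^I$ states in total. A corridor of length $L$ has $\phi^2=\sigma^2L/(I^24^I)$, so the numbers $\phi^2$ sum to $\sigma^2$. In each corridor, independently, mark a uniformly chosen state, and redirect it to $g$ or $t$ by a fair coin. Consider an algorithm that reads at most $I^24^I/32$ rows, and tell it whenever it reads a marked state.

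Suppose that it reads $v$ rows on average in a corridor of length $L$. Each of its first $L/2$ reads there finds the mark for the first time with conditional probability at most $2/L$. It makes more than $L/2$ reads there with probability at most $2v/L$. So it finds the mark with probability at most $4v/L$. Consequently, the sum of $\phi^2$ over the corridors whose marks are found has mean at most $\sigma^2/8$. With probability at least $\frac34$, the other corridors carry at least $\sigma^2/2$.

Condition on such observations. Then $\pi'$ is a known constant plus a sum $Z$ of independent fair terms $\pm\phi/2$, with $\E Z^2\ge\sigma^2/8$ and $\E Z^4\le3(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2>\E Z^2/100$ with probability greater than $0.32$. By symmetry, any output has error greater than $\sigma/(10\sqrt8)>\eta$ with probability greater than $0.16$. The overall error probability exceeds $0.12$, so \eqref{eq:acc} fails on some variant.

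\section{Conclusions}

Grow-and-Thin lowers the relative variance of Path-ZVA from $O(\epsilon)$ to $O(\epsilon^2)$ with essentially the same number of pre-processed states. It needs no $\epsilon$-orders and no finite $\Lambda$. On every chain, the number of rows that it reads is within a squared logarithm of the minimum over all algorithms that handle the variants of that chain, at the price of a constant factor in accuracy. For highly redundant models this means that a large cost, when it occurs, can be substantially reduced only by using information beyond the rows of the transition matrix.

Several questions remain. We have not optimised the constants, and we report no numerical experiments. The last example shows that $\K$ determines $n^*$ only up to a squared logarithm, but it does not exclude a single algorithm that is always within a constant factor of $n^*$. It would also be useful to have a stopping rule that takes the accuracy as input in place of the budget, and an implementation whose arithmetic is nearly linear in the number of rows.

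\end{document}
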